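# CLEAR overshoots: the limiting step of covariant re-fitting for isotropic total variation on shaded images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant least-square re-fitting (CLEAR) corrects a denoised image by adding the Jacobian of the denoiser applied to the residual, scaled by a step $\rho$ fitted to the data. We find the limit of this step for isotropic total variation with forward differences. The image has $N\times N$ pixels and is piecewise smooth. Each part is flat or shaded, and at least one is shaded. The slopes per pixel and the Gaussian noise level $\sigma$ are fixed, and the regularization weight satisfies $C\sigma\log N\le\lambda=o(N^{4/11})$. Under an integrability condition on the orientation of the shading, $\rho$ tends to **12** in probability. CLEAR then turns the loss of contrast of a high-contrast object into an excess eleven times as large, and multiplies the squared error by $83/2$. The fixed step $1$ removes this loss to first order, for a factor $63/32$. If a positive area of the shading is aligned with one of three lattice directions, $\rho$ tends to **6** instead. In both cases we obtain the exact asymptotic error of total variation denoising itself. For volumes without flat parts and $1\ll\lambda\ll N^{1/3}$, the step tends to infinity.

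## 1. Introduction

Total variation (TV) denoising [14] darkens a bright object by the regularization weight times the ratio of its perimeter to its area [16]. To undo systematic errors of this kind, Deledalle, Papadakis, Salmon and Vaiter [9] introduced CLEAR. Given an estimate $\hat x$, its Jacobian $J$ with respect to the data $y$, and the residual $\delta=y-\hat x$, it returns $\hat x+\rho J\delta$. The scalar $\rho$ brings the result as close as possible to $y$.

For the Lasso and anisotropic TV, the Jacobian of the fit is a projector, so $\rho=1$ and CLEAR is the usual least-square re-fitting. The step becomes nontrivial for isotropic TV (iso-TV), a main example of [9]. Little is known about it there. It is reported to be positive in experiments. The bias bounds of [9] freeze $J$ and $\rho$ at a deterministic guess, and Remark 16 of that paper notes that they do not apply to CLEAR itself. We ask which value $\rho$ takes on a noisy image.

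The answer is nearly independent of the image. Suppose that some fixed part of it, however small, is shaded rather than flat. In the regime of Subsection 2.3, and under a condition on the orientations in that part, $\rho$ tends to $12$. If a positive area of the shading follows a side of the finite difference stencil, it tends to $6$. The step that restores the contrast is $1$. Since one step is used for all pixels, shading in one corner causes objects to be over-corrected everywhere.

The reason is that, in a shaded region, $J$ is a smoothing filter with many small eigenvalues, while $\delta$ is mostly noise. The step therefore adjusts to the noise. If the proportion of eigenvalues of order one decays like $\lambda^{-\alpha}$, the limit is $3/(1-\alpha)$. Smoothing along level lines gives $\alpha=1/2$. Forward differences also smooth slightly across level lines, except in three directions, and this raises $\alpha$ to $3/4$. Most of the proof justifies this linear picture for a nonsmooth estimator whose Jacobian depends on the noise.

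For the Lasso, the gains and failures of re-fitting are studied in [1, 6, 12, 13]. For iso-TV, other re-fittings are proposed in [2, 10]. Error bounds for TV denoising are given in [11, 18], and its low-noise geometry is described in [5]. To our knowledge, earlier work identifies neither the limit of $\rho$ nor the exact asymptotic error of discrete iso-TV, with or without re-fitting.

Two related phenomena are known. Forward differences blur edges in a direction-dependent way [4, 8], and the data-driven filter factors of partial least squares can exceed one [3]. Our proofs use exponential weights in the manner of Combes and Thomas [7], Stein's integration by parts [15], and a noise estimate of Hütter and Rigollet [11].

## 2. Background models and notation

**2.1. Notation.** Pixels are indexed by $\{1,\dots,N\}^d$, with $d\in\{2,3\}$. The *cell* $j$ consists of the pixels $j,j+e_1,\dots,j+e_d$ that lie in the grid. The gradient $\nabla_jx\in\mathbb R^d$ has components $x_{j+e_l}-x_j$, set to zero when $j+e_l$ is outside the grid.

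We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for cardinality, $\|\cdot\|$ for the $\ell_2$ norm, and $\|\cdot\|_{\mathcal I}$ for its restriction to an index set. For $g\ne0$, let
$$\nu(g)=g/|g|,\qquad T(g)=\sqrt{\lambda/|g|}\,\big(\mathrm{Id}-\nu(g)\nu(g)^\top\big),$$
and let $T(0)=0$. Positive constants $c,C$ may depend on the image model and on $\sigma$, but not on $N$ or $\lambda$. The symbols $o_P,O_P$ refer to convergence and boundedness in probability.

**2.2. Iso-TV and its re-fittings.** We observe $y=x_0+w$ with $w\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and set
$$\hat x=\operatorname*{argmin}_x\ \tfrac12\|x-y\|^2+\lambda\sum_j|\nabla_jx|,\qquad \delta=y-\hat x .$$
A *dual field* of $x$ is a field $z$ with $|z_j|\le1$ and $\langle z_j,\nabla_jx\rangle=|\nabla_jx|$ for all $j$. Optimality means that $\delta=\lambda\nabla^\top z$ for a dual field $z$ of $\hat x$. In particular, $\|\delta\|_\infty\le2d\lambda$.

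Let $\mathcal T=\{\psi:\nabla_j\psi=0\text{ whenever }\nabla_j\hat x=0\}$ and $(\widehat D\psi)_j=T(\nabla_j\hat x)\nabla_j\psi$. We use the known formula for the Jacobian ([17]; see [9, Eqs. (12) and (36)]). For almost every $y$ and every $h$, $Jh$ is the unique element of $\mathcal T$ such that
$$\langle Jh,\psi\rangle+\langle\widehat DJh,\widehat D\psi\rangle=\langle h,\psi\rangle\qquad\text{for all }\psi\in\mathcal T. \tag{1}$$
Thus $J$ is symmetric and $0\preceq J\preceq\mathrm{Id}$. CLEAR is
$$\mathcal R=\hat x+\rho J\delta,\qquad \rho=\frac{\langle J\delta,\delta\rangle}{\|J\delta\|^2},$$
with $\rho=1$ if $J\delta=0$. The *invariant re-fitting* $\mathcal R^{\rm inv}$ of [9] is the orthogonal projection of $y$ onto $\mathcal T$.

**2.3. Image model.**

*Definition* 1 (Standing assumptions). Let $\Sigma\subset[0,1]^d$ be a finite union of Lipschitz images of $[0,1]^{d-1}$ that contains the boundary of the cube. Its complement in the cube is the disjoint union of two open sets, the *shaded part* $S\neq\emptyset$ and the *flat part* $Z$. The function $f$ is locally constant on $Z$. On $S$ it is $C^2$, with $c\le|\nabla f|\le C$ and bounded Hessian.

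Let $r_i=\operatorname{dist}(i,N\Sigma)$. For a fixed $r_0\ge0$, we assume
$$(x_0)_i=Nf(i/N)\qquad\text{whenever }r_i>r_0 .$$
The other pixel values are arbitrary. The noise level $\sigma>0$ is fixed, and as $N\to\infty$:

- if $d=2$, then $\lambda\to\infty$ and $\lambda=o(N^{4/11})$; when $Z\ne\emptyset$, also $\lambda\ge C_1\sigma\log N$ for a sufficiently large absolute constant $C_1$;
- if $d=3$, then $Z=\emptyset$, $\lambda\to\infty$ and $\lambda=o(N^{1/3})$.

With this scaling, the increments between neighboring shaded pixels have the same order as the noise. For $r\ge1$, at most $CrN^{d-1}$ pixels satisfy $r_i\le r$.

*Definition* 2. For $d=2$, let
$$\kappa(g)=\frac{|g_1g_2(g_1-g_2)|}{|g|^{9/2}} .$$
The shading is *oblique* if $\int_S\kappa(\nabla f)^{-1/2}<\infty$. It is *aligned* if $S_0=\{x\in S:\kappa(\nabla f(x))=0\}$ has positive area.

The function $\kappa(\nabla f)$ vanishes when the level line is parallel to a side of the triangular cell. The shading is oblique if, for instance, the direction of $\nabla f$ has a bounded density under the area measure on $S$, or stays away from the three exceptional directions.

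## 3. The step of the covariant re-fitting

All statements below assume Definition 1, and all limits are in probability.

**3.1. Limiting step and error.**

THEOREM 3. *Let $d=2$, and let the shading be oblique or aligned. Set $\alpha=3/4$ in the first case and $\alpha=1/2$ in the second.*

1. *The step satisfies $\rho\to3/(1-\alpha)$. Thus $\rho\to12$ for oblique shading and $\rho\to6$ for aligned shading.*
2. *We have $\lambda^\alpha N^{-2}\|\hat x-x_0\|^2\to\sigma^2C_f$, where respectively*
$$C_f=\frac{\Gamma(1/4)^2}{8(2\pi)^{3/2}}\int_S\kappa(\nabla f)^{-1/2}\qquad\text{and}\qquad C_f=\frac14\int_{S_0}\frac{|\nabla f|^{3/2}}{\max_l|\partial_lf|}.$$
3. *For each fixed $\theta\in\mathbb R$,*
$$\frac{\|\hat x+\theta J\delta-x_0\|^2}{\|\hat x-x_0\|^2}\to1+\alpha\theta+\frac{\alpha(\alpha+1)}6\theta^2 .$$
*For $\mathcal R$, the ratio tends to $83/2$ and $17/2$ respectively.*
4. *$\mathcal R^{\rm inv}$ equals $y$ at all but $o_P(N^2)$ pixels of $NS$.*

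THEOREM 4. *Let $d=3$. Then $\rho\to\infty$ and $\|\mathcal R-x_0\|/\|\hat x-x_0\|\to\infty$, whatever the orientation of the shading.*

**3.2. Effect on the contrast.**

*Definition* 5. A *bright object* is a nonempty set of pixels $U$, depending on $N$, with $|U|\le N^d/2$ and perimeter $P=\sum_j|\nabla_j1_U|\ge N^{d-2}$. We require that, uniformly over the cells where $\nabla_j1_U\ne0$,
$$\nabla_jx_0=\Delta_j\nabla_j1_U+O(1)\qquad\text{with }\Delta_j\ge cN .$$

Thus the jump at the boundary of $U$ is at least of the order of the dynamic range of $Nf$. For $d=2$, examples are a disk or a single pixel raised by $N$ above a smooth background.

THEOREM 6. *Let $U$ be a bright object and $L=\lambda P/|U|$. The mean of $\hat x-x_0$ over $U$ is $-(1+o_P(1))L$, and the mean of $J\delta$ over $U$ is $(1+o_P(1))L$.*

For $d=3$, the mean error of CLEAR on $U$, divided by $L$, therefore tends to $+\infty$. For $d=2$ we obtain the following limits.

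| Estimator | Mean error on $U$, in units of $L$ | Squared error, relative to iso-TV |
|---|---|---|
| Iso-TV | $-1$ | $1$ |
| Step $1$, oblique shading | $0$ | $63/32$ |
| Step $1$, aligned shading | $0$ | $13/8$ |
| CLEAR, oblique shading | $+11$ | $83/2$ |
| CLEAR, aligned shading | $+5$ | $17/2$ |

**3.3. Limitations.**

*Remark* 7. After division by $N$, the model is a fixed image with noise level $\sigma/N$ and weight $\lambda/N$. In those units it is a low-noise limit. Purely piecewise constant images are not covered. We also make no claim about how closely the limits are approached at practical values of $\lambda$.

*Remark* 8. The exponent $4/11$ cannot be increased in the oblique case of Theorem 3.2. The model allows a horizontal line one pixel thick and of contrast $N$. The first assertion of Theorem 6 only needs $1\ll\lambda\ll N$, as its proof shows. Hence this line contributes at least $(4+o_P(1))\lambda^2N$ to the squared error, which dominates $N^2\lambda^{-3/4}$ when $\lambda\gg N^{4/11}$.

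## 4. Reduction to a linear filter

**4.1. The filter of an affine image.** Throughout, $g$ ranges over a fixed compact subset of $\mathbb R^d\setminus\{0\}$, and $\lambda$ is large. On $\mathbb Z^d$, let $D_g=T(g)\nabla$ and $G_g=(\mathrm{Id}+D_g^\top D_g)^{-1}$. The Fourier symbol of $G_g$ is $1/\ell_g$, where
$$\ell_g(\xi)=1+\big|T(g)(e^{\mathrm i\xi_l}-1)_{l\le d}\big|^2 .$$
Define
$$F_k(g)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\ell_g^{-k},\qquad M_k=\int_SF_k(\nabla f),\qquad V=N^dM_1 .$$

LEMMA 9. *If $d=2$, then $F_1(g)\asymp(\lambda^{1/2}+\lambda^{3/4}\kappa(g)^{1/2})^{-1}$ uniformly in $g$. For fixed $g$,*
$$F_1(g)\sim\frac{\Gamma(1/4)^2}{2(2\pi)^{3/2}}\frac{\lambda^{-3/4}}{\kappa(g)^{1/2}}\ \text{ if }\kappa(g)>0,\qquad F_1(g)\sim\frac{|g|^{3/2}\lambda^{-1/2}}{2\max_l|g_l|}\ \text{ if }\kappa(g)=0 .$$
*If $d=3$, then $c/\lambda\le F_1\le C(\log\lambda)/\lambda$ and $F_2\le CF_1/\log\lambda$, uniformly in $g$.*

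*Proof.* Let $d=2$. Then $D_g$ is a unit vector times a scalar three-point filter, whose coefficients are $\sqrt\lambda|g|^{-3/2}(g_2,-g_1,g_1-g_2)$. They sum to zero. Up to order and a common sign, they are therefore $\sqrt b\,(1,-(1-\gamma),-\gamma)$, with $b\asymp\lambda$ and $0\le\gamma\le1/2$. Taking their product gives
$$b^{3/2}\gamma(1-\gamma)=\lambda^{3/2}\kappa(g). \tag{2}$$
The cell is a unimodular triangle. After a translation and a change of lattice basis, the symbol of the filter is $\sqrt b\,q(\xi)$, where
$$q(\xi)=1-e^{\mathrm i\xi_1}(1-\gamma+\gamma e^{\mathrm i\xi_2}). \tag{3}$$
Let $R=|1-\gamma+\gamma e^{\mathrm i\xi_2}|$. Then $1-R^2=2\gamma(1-\gamma)(1-\cos\xi_2)$, so $1-R\asymp\gamma\xi_2^2$. Integration in $\xi_1$ gives
$$F_1=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\xi_2}{\sqrt{(1+b(1-R)^2)(1+b(1+R)^2)}}\asymp\frac1{\sqrt b\,W},\qquad W=1+(\gamma\sqrt b)^{1/2}. \tag{4}$$
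With (2), this proves the uniform estimate. If $\gamma=0$, the integral equals $(1+4b)^{-1/2}$. Otherwise substitute $\xi_2=(2/(\gamma(1-\gamma)\sqrt b))^{1/2}t$. Dominated convergence and $\int_{\mathbb R}(1+t^4)^{-1/2}dt=\Gamma(1/4)^2/(2\sqrt\pi)$ give the stated equivalent.

Let $d=3$. The lower bound follows from $\ell_g\le C\lambda$. Assume that $|g_3|$ is the largest component, fix $\xi_3$, and put $\omega_l=1+(g_l/g_3)(e^{\mathrm i\xi_3}-1)$. Then
$$\ell_g\asymp1+\lambda\sum_{l=1}^2|e^{\mathrm i\xi_l}-\omega_l|^2 .$$
Since $|\omega_l|\le3$, translating $\xi_l$ by $\arg\omega_l$ gives $\ell_g\asymp h+\lambda(\xi_1^2+\xi_2^2)$, where $h=1+\lambda\sum_l(1-|\omega_l|)^2$. On this slice, the integral of $\ell_g^{-1}$ has order $\lambda^{-1}\log(1+\lambda/h)$, and that of $\ell_g^{-2}$ is at most $C/(\lambda h)$. Since $h\ge1$, we have $h\log(1+\lambda/h)\ge\log(1+\lambda)$. Integration in $\xi_3$ finishes the proof. □

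In particular, $M_1\ge c\lambda^{-3/4}$ if $d=2$, and $M_1\ge c/\lambda$ in both dimensions. The conditions on $\lambda$ thus give
$$\lambda^2N^{d-1}+N^{d-1/2}+N^d\lambda^{-2}=o(V). \tag{5}$$

**4.2. Linearization and consequences.** From now on, $v=\hat x-x_0$ and $p=J\delta$.

PROPOSITION 10. *Up to errors $o_P(V)$,*
$$\begin{aligned}\|v\|^2&=\sigma^2N^dM_2,&\langle v,p\rangle&=\sigma^2N^d(M_2-M_3),\\ \|p\|^2&=\sigma^2N^d(M_2-2M_3+M_4),\qquad&\langle p,\delta\rangle&=\sigma^2N^d(M_1-2M_2+M_3).\end{aligned}$$
*Moreover, $\nabla_j\hat x\ne0$ at all but $o_P(N^d)$ cells of $NS$.*

The proof is in Appendix C and uses the lemmas of Appendices A and B.

*Proof of Theorem 3.* By Lemma 9 and dominated convergence, $M_1\sim C_f\lambda^{-\alpha}/(1-\alpha)$. Since $\ell_g-1$ is linear in $\lambda$, each $M_k$ is convex in $\lambda$ and satisfies $\lambda M_k'=-k(M_k-M_{k+1})$.

If a convex function $M$ is equivalent to $C\lambda^{-\alpha}$, then $\lambda M'/M\to-\alpha$. Indeed, bound $M'(\lambda)$ by the difference quotients at $(1\pm t)\lambda$, and let first $\lambda\to\infty$ and then $t\to0$. By induction, $M_{k+1}\sim(1-\alpha/k)M_k$. Consequently,
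$$\frac{M_2}{M_1}\to1-\alpha,\qquad\frac{M_2-M_3}{M_2}\to\frac\alpha2,$$
$$\frac{M_1-2M_2+M_3}{M_1}\to\frac{\alpha(\alpha+1)}2,\qquad\frac{M_2-2M_3+M_4}{M_2}\to\frac{\alpha(\alpha+1)}6 .$$
Items 1–3 now follow from Proposition 10. If $\nabla\hat x$ is nonzero on all cells containing a pixel $i$, then $1_{\{i\}}\in\mathcal T$, so $\mathcal R^{\rm inv}_i=y_i$. This proves item 4. □

*Proof of Theorem 4.* Lemma 9 gives $M_4\le M_3\le M_2=o(M_1)$. Hence $\|v\|^2$ and $\|p\|^2$ are $o_P(V)$, while $\langle p,\delta\rangle=(\sigma^2+o_P(1))V$. It follows that $\rho\to\infty$ and $\|\rho p\|^2/V=\rho\langle p,\delta\rangle/V\to\infty$. Since $\mathcal R-x_0=v+\rho p$, the second claim follows. □

*Proof of Theorem 6.* Put $\tau=(\lambda+\sqrt{\log N})/N$. With probability tending to one, $\|v\|_\infty\le\|\delta\|_\infty+\|w\|_\infty\le CN\tau$. On every cell where $\nabla_j1_U\ne0$, we then have
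$$|\nabla_j\hat x|\ge cN,\qquad z_j=\nu(\nabla_j1_U)+O(\tau).$$
Therefore $\langle\delta,1_U\rangle=\lambda\langle z,\nabla1_U\rangle=(1+O(\tau))\lambda P$. The isoperimetric inequality on the grid gives $\sqrt{|U|}\le CP$, so $\langle w,1_U\rangle=o_P(\lambda P)$. As $v=w-\delta$, this proves the first claim.

On the same event, $1_U\in\mathcal T$ and $\|\widehat D1_U\|^2\le C\lambda P\tau^2/N$. By (1) and Proposition 10, $\|\widehat Dp\|^2\le\langle p,\delta\rangle=O_P(N^d)$. Using (1) again, and $P\ge N^{d-2}$,
$$\frac{|\langle\delta-p,1_U\rangle|}{\lambda P}=\frac{|\langle\widehat Dp,\widehat D1_U\rangle|}{\lambda P}=O_P\big(\tau\sqrt{N/\lambda}\big)=o_P(1).\qquad\square$$

## 5. Conclusion

In the planar regimes of Theorem 3, the direction $J\delta$ chosen by CLEAR works as intended. A unit step along it restores the mean intensity of bright objects to first order and less than doubles the squared error. The invariant re-fitting, by comparison, returns the noisy data on nearly all of the shaded part. The overshoot comes from fitting the step to the data, and setting $\rho=1$ removes it at no computational cost.

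The limit $12$ reflects the forward difference stencil, so other discretizations may give other values. It also remains to determine the step for purely piecewise constant images, and for noise strong enough to break the shading into plateaus.

## Appendix A. Sup-norm bounds for the linear filter

LEMMA 11. *The operators $G_g$, $D_gG_g$, $G_gD_g^\top$ and $D_gG_gD_g^\top$ have $\ell_\infty\to\ell_\infty$ norm at most $\Lambda$, where $\Lambda=C$ if $d=2$ and $\Lambda=C\lambda^{1/4}\sqrt{\log\lambda}$ if $d=3$.*

*Proof.* We bound the $\ell_1$ norms of the convolution kernels.

Let $d=2$. In the coordinates (3), $\ell=1+b\,q(\xi)q(-\xi)$. Since $b|q|^2/\ell=1-1/\ell$, it suffices to treat the symbols $1/\ell$ and $\sqrt b\,q/\ell$. Take $\mu=(\mu_1-\gamma\mu_2,\mu_2)$ with $|\mu_1|\le c_0/\sqrt b$ and $|\mu_2|\le c_0/W$. Taylor expansion gives
$$|q(\xi-\mathrm i\mu)-q(\xi)|\le C\big(|\mu_1|+\gamma|\mu_2||\xi_2|+\gamma\mu_2^2\big).$$
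Since $\gamma\xi_2^2\le C(1-R)\le C|q(\xi)|$, it follows that
$$\sqrt b\,|q(\xi-\mathrm i\mu)-q(\xi)|\le Cc_0\sqrt{\ell(\xi)} .$$
The same holds with $(\xi,\mu)$ replaced by $(-\xi,-\mu)$. For $c_0$ small, we thus have $|\ell(\xi-\mathrm i\mu)|\ge\ell(\xi)/2$. Both symbols extend analytically to these shifted tori, where their modulus is at most $C\ell(\xi)^{-1/2}$.

Apply Parseval's identity for the four extreme choices of $(\mu_1,\mu_2)$. Each kernel $k$ then satisfies
$$\sum_j|k_j|^2\exp\Big(2c_0\Big(\frac{|j_1|}{\sqrt b}+\frac{|j_2-\gamma j_1|}W\Big)\Big)\le CF_1 .$$
The reciprocals of these weights sum to at most $C\sqrt b\,W$. Cauchy–Schwarz and (4) give $\|k\|_1\le C$.

Let $d=3$, and let $\mathsf a$ be the symbol of $D_g$, so that $\ell=1+|\mathsf a|^2\le C\lambda$. The first and second derivatives of $\mathsf a$ are $O(\sqrt\lambda)$. The symbols $1/\ell$, $\mathsf a/\ell$ and $\mathsf a\mathsf a^*/\ell$ are therefore bounded, with first derivatives $O(\sqrt{\lambda/\ell})$ and second derivatives $O(\lambda/\ell)$. By Parseval's identity and Lemma 9,
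$$\sum_j|j|^2|k_j|^2\le C\log\lambda,\qquad\sum_j|j|^4|k_j|^2\le C\lambda .$$
Apply Cauchy–Schwarz with the first bound on $0<|j|\le\sqrt\lambda$, and with the second on $|j|>\sqrt\lambda$. □

## Appendix B. Local behavior of iso-TV

We start with a comparison that makes no assumption on the gradient of $\hat x$. A *pair* is a couple of pixels $(j,k)$ with $k=j+e_l$ for some $l$.

LEMMA 12. *Let $\tilde z$ be a dual field of an image $\tilde x$. Put $\tilde y=\tilde x+\lambda\nabla^\top\tilde z$ and $h=\hat x-\tilde x$. Given weights $\phi_j\ge0$, let $\mathcal X$ be the set of pairs that violate*
$$(\phi_k-\phi_j)^2\le\frac{|\nabla_j\tilde x|}{d\lambda}\phi_j\phi_k .$$
*Then*
$$\frac12\sum_j\phi_jh_j^2\le\sum_j\phi_jh_j(y-\tilde y)_j+2\lambda\sum_{(j,k)\in\mathcal X}|\phi_k-\phi_j||h_k| .$$

*Proof.* Let $\bar z=z-\tilde z$. We have $\langle\bar z_j,\nabla_j\hat x\rangle\ge0$ and
$$-\langle\bar z_j,\nabla_j\tilde x\rangle=|\nabla_j\tilde x|(1-\langle z_j,\tilde z_j\rangle)\ge\tfrac12|\nabla_j\tilde x||\bar z_j|^2 .$$
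Hence $\langle\bar z_j,\nabla_jh\rangle\ge\frac12|\nabla_j\tilde x||\bar z_j|^2$. Test the equation $h+\lambda\nabla^\top\bar z=y-\tilde y$ against $\phi h$, using
$$\phi_kh_k-\phi_jh_j=\phi_j(h_k-h_j)+(\phi_k-\phi_j)h_k . \tag{6}$$
For a pair outside $\mathcal X$, the last term contributes at most
$$\lambda|\bar z_{j,l}||\phi_k-\phi_j||h_k|\le\frac\lambda2\phi_j|\nabla_j\tilde x|\bar z_{j,l}^2+\frac1{2d}\phi_kh_k^2 .$$
Each $k$ is the second entry of at most $d$ pairs, so these terms are absorbed. For pairs in $\mathcal X$, use $|\bar z_{j,l}|\le2$. □

Next we expand the nonlinearity. For $|u|\le|g|/2$ and $s=T(g)u$, direct computation gives
$$\lambda\nu(g+u)=\lambda\nu(g)+(1+A(u))T(g)s+B(u)|s|^2\nu(g), \tag{7}$$
where
$$A(u)=\frac{|g|}{|g+u|}-1,\qquad B(u)=\frac{-|g|}{|g+u|\,(|g+u|+\langle\nu(g),g+u\rangle)} .$$
The functions $A,B$ are smooth and independent of $\lambda$, and $A(0)=0$. Also $|\nu(g+u)-\nu(g)|\le C|s|/\sqrt\lambda$, so
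$$T(g+u)=(1+O(|u|))T(g)+O(|s|). \tag{8}$$

Let $g_j=\nabla_jx_0$. Set $\varepsilon=\lambda^{-1/8}$ if $d=2$ and $\varepsilon=\lambda^{-2/5}$ if $d=3$. A cell $j$ is *deep* if $j\in NS$ and $r_j>3\lambda$. It is *good* if it is deep and
$$|\nabla_jv|+|T(g_j)\nabla_jv|\le10\varepsilon .$$

LEMMA 13. *For large $N$, each deep cell is good with probability at least $1-\lambda^{-7}$.*

*Proof.* Fix a deep cell $i$. Let $g=g_i$, $a_j=(x_0)_i+\langle g,j-i\rangle$ and $Q=\{j:|j-i|\le2\lambda\}$. On $\mathbb Z^d$, define $\bar y=(y-a)1_Q$ and the norm $\|h\|_*=\|h\|_\infty+\|D_gh\|_\infty$. We construct an exact solution near $a$ and compare it with $\hat x$.

*The linear response is small.* On $Q$ we have $|x_0-a|\le C\lambda^2/N$. By Lemma 11, this contributes at most $C\Lambda\lambda^2/N=o(\varepsilon)$ to $\|G_g\bar y\|_*$.

The coordinates of $G_g(w1_Q)$ and $D_gG_g(w1_Q)$ are centered Gaussians. Their variances $s_m^2$ are at most $s^2=\sigma^2F_1(g)$ and sum to $|Q|s^2$. For $t^2\ge2s^2$,
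$$e^{-t^2/(2s_m^2)}\le(s_m^2/s^2)\,e^{-t^2/(2s^2)} .$$
Take a union bound with $t=\varepsilon/10$. It shows that $\|G_g\bar y\|_*\le\varepsilon$ outside an event of probability at most $2|Q|\exp(-c\varepsilon^2/F_1)$. By Lemma 9, this is at most $\lambda^{-7}$.

*There is a small nonlinear solution.* By (7), the equation $h+\lambda\nabla^\top\nu(g+\nabla h)=\bar y$ can be written
$$h=G_g\bar y-G_gD_g^\top\big[A(\nabla h)D_gh\big]-G_g\nabla^\top\big[B(\nabla h)|D_gh|^2\nu(g)\big].$$
The nonlinear terms vanish at $0$. On the ball $\|h\|_*\le2\varepsilon$, their Lipschitz constant is at most $C\Lambda\varepsilon=o(1)$. When $\|G_g\bar y\|_*\le\varepsilon$, the contraction principle gives a solution in this ball.

*It is close to $\hat x$.* Apply Lemma 12 to the restriction $\tilde x$ of $a+h$ to the grid. On $Q$ we have $\tilde y=y$ and $|\nabla\tilde x|\ge c$. Both $\hat x$ and $\tilde x$ are within $2d\lambda$ of $y$ there. Choose
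$$\phi_j=e^{-c_0|j-i|/\sqrt\lambda}\,1_{\{|j-i|\le\lambda\}}$$
with $c_0$ small. Only pairs crossing the sphere of radius $\lambda$ belong to $\mathcal X$, and their total contribution is at most $Ce^{-c\sqrt\lambda}$. Hence $|\hat x-\tilde x|\le Ce^{-c\sqrt\lambda}$ on the cell $i$, with a smaller $c$. Thus $\nabla_iv=\nabla_ih+O(e^{-c\sqrt\lambda})$. Since $|\nabla_ih|+|(D_gh)_i|\le2\sqrt3\,\|h\|_*<7\varepsilon$, the cell is good. □

It remains to control the edges and the flat part. Let $\mathcal P$ be the set of pixels that belong to a deep cell. Put
$$\mathcal E=\{i:i\notin NS\text{ or }r_i\le4\lambda\}\supset\mathcal P^c,\qquad w'=w1_{\mathcal P^c}.$$

LEMMA 14. *We have $\|v\|_{\mathcal E}^2=o_P(V)$ and $\langle w',Jw'\rangle=o_P(V)$.*

*Proof.* If $Z\ne\emptyset$, write $w=\nabla^\top\zeta+\bar w$, where $\bar w$ is the mean of $w$ and $\zeta=(\nabla^+)^\top w$. On the two-dimensional grid, the columns of the pseudo-inverse $\nabla^+$ have norm $O(\sqrt{\log N})$ [11]. Outside an event of probability $N^{-40}$, we therefore have
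$$\max_j|\zeta_j|\le\tfrac12C_1\sigma\log N\le\lambda/2,\qquad N|\bar w|\le C\sqrt{\log N}. \tag{9}$$
These bounds also imply $\|v\|_\infty\le C\lambda$. If $Z=\emptyset$, set $\zeta=0$.

*First claim.* Apply Lemma 12 with $\tilde x=x_0$, choosing $\tilde z_j=\zeta_j/\lambda$ wherever $g_j=0$. When $r_i>r_0+2$, the difference $(y-\tilde y)_i$ equals $\bar w$ in the flat part and $w_i+O(\lambda/N)$ in the shaded part. At the remaining $O(N^{d-1})$ pixels it is $w_i+O(\lambda)$.

Take $\phi=1$ on $\mathcal E$ and $\phi_i=e^{-c_0(r_i-4\lambda)/\sqrt\lambda}$ elsewhere. Then $\mathcal X=\emptyset$ and $\sum_{i\in NS}\phi_i\le C\lambda N^{d-1}$. Thus
$$\|v\|_{\mathcal E}^2\le4\sum_i\phi_i(y-\tilde y)_i^2=O_P(\lambda^2N^{d-1})=o_P(V).$$

*Second claim.* If $Z=\emptyset$, it follows from $J\preceq\mathrm{Id}$ and $|\mathcal P^c|\le C\lambda N^{d-1}$. Otherwise $d=2$. Let $m=N\lambda^{-7/8}$. Define $\eta_i=\min\{1,(r_i/m-1)_+\}$ on $NZ$, $\eta_i=0$ elsewhere, and $\chi=\eta^2$. Then
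$$\|\nabla\eta\|^2\le C\lambda^{7/8},\qquad\mathbb E\|w'-\chi w\|^2\le CN(m+\lambda)=o(V).$$
It therefore suffices to bound $\langle\chi w,J\chi w\rangle$.

Assume (9), and test $v+\nabla^\top(\lambda z-\zeta)=\bar w$ against $\chi v$. Where $\chi_j>0$, we have $\nabla_jv=\nabla_j\hat x$. Hence (6) gives
$$\|\eta v\|^2+\frac\lambda2\sum_j\chi_j|\nabla_jv|\le2\lambda X+N|\bar w|\,\|\eta v\|,\qquad X=\sum_{(j,k)}|\chi_k-\chi_j||v_k| .$$
Since $|\chi_k-\chi_j|\le2\eta_k|\eta_k-\eta_j|+(\eta_k-\eta_j)^2$, we have
$$X\le C\|\nabla\eta\|\|\eta v\|+C\lambda\|\nabla\eta\|^2 .$$
Combining these inequalities yields $\|\eta v\|^2\le C\lambda^{23/8}$ and $\sum_j|\nabla_j(\chi v)|\le C\lambda^{15/8}$. The random variable
$$H=\langle\chi w,v\rangle=\langle\zeta,\nabla(\chi v)\rangle+\bar w\sum_i\chi_iv_i$$
thus satisfies $|H|\le C\lambda^{15/8}\log N$ on (9). We always have $|H|\le\|w\|(\|w\|+4\lambda N)$, so the same bound holds for $(\mathbb EH^2)^{1/2}$.

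The map $w\mapsto v$ is Lipschitz with Jacobian $J$. Gaussian integration by parts gives
$$\mathbb E\Big[H\sum_i\chi_i\Big(\frac{w_i^2}{\sigma^2}-1\Big)\Big]=\mathbb E\langle\chi w,\nabla_wH\rangle=\mathbb E\langle\chi w,J\chi w\rangle+\sigma^2\,\mathbb E\sum_i\chi_i^2J_{ii}.$$
The last term is nonnegative. By Cauchy–Schwarz,
$$\mathbb E\langle\chi w,J\chi w\rangle\le CN\lambda^{15/8}\log N .$$
This is $o(N^2\lambda^{-3/4})$, because $\lambda^{21/8}=o(N^{21/22})$. □

## Appendix C. Proof of Proposition 10

Set $(D\psi)_j=T(g_j)\nabla_j\psi$ on deep cells and $(D\psi)_j=0$ on the others. Let $K=(\mathrm{Id}+D^\top D)^{-1}$ on images supported in $\mathcal P$, and let $K=0$ on images supported in $\mathcal P^c$. This matrix is deterministic.

LEMMA 15. *For $1\le k\le4$, we have $\operatorname{tr}K^k=N^dM_k+o(V)$ and $\langle w,K^kw\rangle=\sigma^2N^dM_k+o_P(V)$.*

*Proof.* Tile the grid with cubes of side $m=\lfloor\sqrt N\rfloor$, and keep those in which every index is deep. They cover all but $O(N^{d-1/2})$ pixels of $\mathcal P$. We modify $D$ in three steps.

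First, delete the rows whose cell is not contained in a kept cube. Second, in each kept cube $Q$, replace $g_j$ by one value $g_Q$ of $\nabla f$ on $Q/N$. Third, add the rows that give each cube periodic boundary conditions.

The first and third changes have rank $O(N^{d-1/2})$. By eigenvalue interlacing, they alter the trace by $O(N^{d-1/2})$. In the second step, $T(g_j)-T(g_Q)=O(\sqrt\lambda\,m/N)=o(1)$. The form $\|\psi\|^2+\|D\psi\|^2$, and hence each eigenvalue, changes by a factor $1+o(1)$.

A periodic cube contributes a Riemann sum of $\ell_{g_Q}^{-k}$. This sum is $m^dF_k(g_Q)+O(m^{d-1})$, since the integrand has total variation at most $2$ in each variable separately. The bound on $T$ also gives $F_k(g_Q)=(1+o(1))F_k(\nabla f)$ on $Q/N$. Summing over the cubes and using (5) proves the first claim.

For the second claim, $\operatorname{Var}\langle w,K^kw\rangle=2\sigma^4\operatorname{tr}K^{2k}=O(V)$, and $V\to\infty$. □

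*Proof of Proposition 10.* Call a quantity *negligible* if its absolute value, or its norm, is $o_P(\sqrt V)$. Put
$$v_0=Kw,\qquad p_0=(K-K^2)w .$$
We show that $v-v_0$ and $p-p_0$ are negligible, and that
$$\langle p,\delta\rangle=\langle p_0,w-v_0\rangle+o_P(V). \tag{10}$$
The four formulas then follow from Lemma 15. The last assertion follows from Lemma 13, because $\nabla_j\hat x\ne0$ on good cells.

*Step 1: exceptional pixels.* Let $\mathcal G$ be the set of good cells. Let $\mathcal B$ be the set of pixels of $\mathcal P$ that belong to some cell outside $\mathcal G$. By Lemma 13, $\mathbb P(i\in\mathcal B)\le\lambda^{-6}$ when $r_i>4\lambda$. By (5),
$$\lambda\sum_i\mathbb P(i\in\mathcal B)^{1/2}\le C\lambda^2N^{d-1}+N^d\lambda^{-2}=o(V).$$
In particular, $\lambda|\mathcal B|=o_P(V)$. Each of the fields $X=w,v_0,p_0,Dv_0,Dp_0$ has centered Gaussian coordinates of variance at most $\sigma^2$. Cauchy–Schwarz therefore gives
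$$\lambda\|X\|_{\mathcal B}^2=o_P(V). \tag{11}$$

Moreover, $\|\delta\|_{\mathcal B}$ is negligible. On $\mathcal B\cap\mathcal E$, this follows from $\delta=w-v$, (11) and Lemma 14. On $\mathcal B\setminus\mathcal E$, it follows from $\|\delta\|_\infty\le2d\lambda$ and the probability bound above.

Define the scalar product
$$[\varphi,\psi]=\langle\varphi,\psi\rangle+\sum_{j\in\mathcal G}\langle(D\varphi)_j,(D\psi)_j\rangle,$$
with norm $[\psi]$. By Lemma 15, $[v_0]$ and $[p_0]$ are $O_P(\sqrt V)$. The definition of $K$, the bound $\|D\psi\|\le C\sqrt\lambda\|\psi\|$ and (11) give, uniformly in $\psi$,
$$\begin{aligned}[v_0,\psi]&=\langle w1_{\mathcal P},\psi\rangle+o_P(\sqrt V)\|\psi\|,\\ [p_0,\psi]&=\langle w1_{\mathcal P}-v_0,\psi\rangle+o_P(\sqrt V)\|\psi\| .\end{aligned} \tag{12}$$

*Step 2: the estimate.* Let $\omega_j=\lambda(z_j-\nu(g_j))$ on $\mathcal G$ and $\omega_j=0$ elsewhere. Write $v_1=v1_{\mathcal P}$. By (7), $|\omega_j|\le C\sqrt\lambda$ and
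$$\langle v_1,\psi\rangle+\langle\omega,\nabla\psi\rangle=[v_1,\psi]+O(\varepsilon[v_1][\psi]).$$
Consider $e=(\delta-\nabla^\top\omega)1_{\mathcal P}$. On $\mathcal P\setminus\mathcal B$, it equals $\lambda\nabla^\top\nu(\nabla x_0)=O(\lambda/N)$. On $\mathcal B$, we have $|e_i|\le|\delta_i|+C\sqrt\lambda$. Hence $e$ is negligible by Step 1.

For $\psi$ supported in $\mathcal P$, the identity $w=v+\delta$ now gives
$$\langle w,\psi\rangle=[v_1,\psi]+O(\varepsilon[v_1][\psi])+\langle e,\psi\rangle .$$
Compare with (12) and take $\psi=v_1-v_0$. We obtain
$$[v_1-v_0]\le C\varepsilon\big([v_1-v_0]+[v_0]\big)+o_P(\sqrt V).$$
Thus $v_1-v_0$ is negligible. By Lemma 14, so is $v-v_0$.

*Step 3: the Jacobian.* Let $\langle\varphi,\psi\rangle_J=\langle\varphi,\psi\rangle+\langle\widehat D\varphi,\widehat D\psi\rangle$, with norm $\|\cdot\|_J$. By (8),
$$\|\widehat D\psi-D\psi\|_{\mathcal G}\le C\varepsilon[\psi], \tag{13}$$
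and hence $[\psi]\le2\|\psi\|_J$ for large $N$.

Set $\varphi=p_01_{\mathcal P\setminus\mathcal B}$. Its gradient vanishes outside $\mathcal G$, so $\varphi\in\mathcal T$. By (11), $[\varphi-p_0]\le C\sqrt\lambda\|p_0\|_{\mathcal B}$ is negligible. Equations (12) and (13) give
$$\langle\varphi,\psi\rangle_J=[\varphi,\psi]+O(\varepsilon[\varphi][\psi])=\langle w1_{\mathcal P}-v_0,\psi\rangle+o_P(\sqrt V)\|\psi\|_J . \tag{14}$$

Now decompose
$$\delta=(w1_{\mathcal P}-v_0)+w'+(v_0-v).$$
For $\psi\in\mathcal T$, equation (1) gives $\langle p,\psi\rangle_J=\langle\delta,\psi\rangle$ and
$$|\langle w',\psi\rangle|=|\langle Jw',\psi\rangle_J|\le\langle w',Jw'\rangle^{1/2}\|\psi\|_J .$$
By Lemma 14 and Step 2, $\langle p,\psi\rangle_J$ therefore has the same expansion as the right-hand side of (14). Taking $\psi=p-\varphi$ shows that $\|p-\varphi\|_J$ is negligible. In particular, $p-p_0$ is negligible.

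Finally, (1), (13) and (12) yield
$$\langle p,\delta\rangle=\|p\|_J^2=\|\varphi\|_J^2+o_P(V)=[p_0]^2+o_P(V)=\langle p_0,w-v_0\rangle+o_P(V),$$
which is (10). □
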